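# Limits of Velocity-Based Equilibrium-Independent Control: Sharp Bounds for a Mass on a Nonlinear Spring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koelewijn, Weiland, and Tóth seek performance with respect to all equilibria of a nonlinear system by differentiating its dynamics in time, embedding the result in a Linear Parameter-Varying (LPV) model, and searching for a quadratic storage function. We determine what each step costs for a mass on a nonlinear spring of stiffness at least one, with the velocity of the mass as output. For analysis with unit damping, the equilibrium-independent gain is always one, but the differentiated system has finite gain if and only if the spring characteristic is quasisymmetric. For a four-block synthesis problem with stiffness in $[1,L]$, a static damper achieves equilibrium-independent gain at most $\sqrt2$. After differentiation, the optimal gain for the worst spring has order $L^{1/4}$. On the LPV embedding without rate bounds it has order $L^{3/4}$, and with a constant quadratic storage function it has order $L^{7/8}$. The first two lower bounds cover nonlinear controllers of any order. For a one-sided Duffing spring, no causal controller that leaves the origin at rest gives the differentiated loop a finite gain.

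*Index Terms:* Equilibrium independent dissipativity, linear parameter-varying systems, performance limitations, output feedback.

## I. Introduction

A controller that has to reject unknown constant loads should perform well around every equilibrium that those loads can create. This requirement is formalized by shifted or equilibrium independent dissipativity [2], [3], called *Universal Shifted* (US) dissipativity in [1]. Since it is hard to check directly, [1] replaces it in three steps. The system is differentiated in time, which gives its *velocity form*. The velocity form is embedded in an LPV representation. Finally, a constant quadratic storage function is computed from linear matrix inequalities. Whether the outcome is sufficient for US dissipativity is posed as a conjecture in [1]. We ask the opposite question: how much achievable performance does this route miss, and how much could better tools recover?

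In the literature, several qualitative separations are known. Krasovskii passivity, a property of the velocity form, does not imply differential passivity with a positive definite storage function [4, Example 2.11]. Nonlinear energy-storing elements generally fail to be incrementally passive [5], and bounds on the stiffness that ensure a unique stable periodic response are given in [6]. Common quadratic Lyapunov functions are conservative for switched systems [7], and numerical lower bounds on the gain of a given LPV system are computed in [8]. These works concern a fixed system, and leave open whether a better controller could remove the loss. To our knowledge, neither they nor the discrete-time continuation [9] of [1] characterize the nonlinearities for which the velocity form has finite gain.

We answer both questions for a mass on a nonlinear spring, a class that contains the Duffing oscillator of [1]. We take the velocity of the mass as output, whereas the example in [1] measures position. Our contributions are the following.

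**C1:** We show that the damped oscillator has a finite velocity gain exactly when its spring is quasisymmetric (Theorem 1).

**C2:** We show that differentiation alone raises the optimal closed-loop gain from at most $\sqrt2$ to order $L^{1/4}$ for the worst spring with stiffness in $[1,L]$, and to infinity for a fixed spring of unbounded stiffness (Theorem 2).

**C3:** We show that the embedding without rate bounds raises the optimal gain to order $L^{3/4}$, and that a constant quadratic storage function raises it to order $L^{7/8}$ (Theorems 3 and 4).

Each of the three exponents comes with matching upper and lower bounds. None of the results depends on the conjecture in [1].

Section II introduces the system and the gains. Section III treats analysis and Section IV treats synthesis. Section V gives examples, and Section VI concludes. Proofs are collected in the Appendix.

*Notation:* We write $\|\cdot\|_T$ and $\|\cdot\|$ for the $\mathcal L_2$ norms on $[0,T]$ and $[0,\infty)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Intervals are compact and have positive length.

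## II. Universal Shifted and Velocity Gains

### A. Nonlinear system

Let $\Phi$ be the set of $\phi\in C^1(\mathbb R)$ with $\phi(0)=0$ and $\phi'\ge1$. Let $\Phi_L$ be the subset on which also $\phi'\le L$. For $\phi\in\Phi$, consider
$$\ddot q+\dot q+\phi(q)=w,\qquad z=\dot q, \tag{1}$$
with state $x=\operatorname{col}(q,\dot q)$. Each constant input $w_*$ has exactly one equilibrium, at $q_*=\phi^{-1}(w_*)$.

### B. Two notions of gain

**Definition 1 (US gain [1]).** The *US gain* of a system is the infimum of all $\gamma$ for which there is a function $\zeta$ such that
$$\|z-z_*\|_T\le\gamma\|w-w_*\|_T+\zeta(x(0),x_*)$$
for all equilibria $(x_*,w_*,z_*)$, all solutions, and all $T$.

**Definition 2 (Velocity gain).** The *velocity gain* is the infimum of all $\gamma$ such that $\|\dot z\|_T\le\gamma\|\dot w\|_T$ for all $T$, zero initial state, and all $w\in C^1$ with $w(0)=0$. It is infinite if some such $z$ is not locally absolutely continuous.

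Any nonnegative storage function that vanishes at rest and has supply $\gamma^2|\dot w|^2-|\dot z|^2$ bounds the velocity gain by $\gamma$. Hence, a lower bound on this gain applies to every choice of storage function and embedding.

The US gain of (1) follows from the usual shifted energy [2], [3],
$$V_{\rm s}=\dot q^2+2\int_{q_*}^q(\phi(s)-w_*)\,ds,\qquad \dot V_{\rm s}=-2\dot q^2+2\dot q(w-w_*). \tag{2}$$
Since $\dot V_{\rm s}\le(w-w_*)^2-z^2$, the US gain is at most one. The undamped periodic motions solve (1) with $w=z$ and can be reached from rest. Therefore, the US gain equals one for every $\phi\in\Phi$, and the velocity gain is at least one.

## III. Velocity-Based Analysis

### A. The crest factor

**Definition 3 (Crest factor).** Let $\phi_I$ be the mean of $\phi$ over $I=[\alpha,\beta]$. The *crest factor* of $\phi\in\Phi$ is
$$\chi=\sup_I\ \frac{\phi(\beta)-\phi(\alpha)}{\frac1{\beta-\alpha}\int_I|\phi(s)-\phi_I|\,ds}. \tag{3}$$

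Each interval $I$ is swept by one undamped oscillation, under the constant load $\phi_I$. The ratio in (3) compares the peak-to-peak force in this oscillation with its average magnitude over $I$. It is large when the oscillation resembles a sequence of impacts.

Following Beurling and Ahlfors [10], $\phi$ is *quasisymmetric* if there is an $H$ such that
$$H^{-1}\le\frac{\phi(s+h)-\phi(s)}{\phi(s)-\phi(s-h)}\le H\qquad\text{for all }s\in\mathbb R,\ h>0 .$$

**Lemma 1 (Finite crest factor).** A spring $\phi\in\Phi$ has $\chi<\infty$ if and only if it is quasisymmetric.

*Proof:* See Appendix B.

This lemma is a one-dimensional version of known descriptions of doubling Monge–Ampère measures [11].

### B. Characterization of finite velocity gain

**Theorem 1 (Velocity gain of the oscillator).** For every $\phi\in\Phi$, the velocity gain $g(\phi)$ of (1) satisfies
$$c\,\chi^{1/2}\le g(\phi)\le C\,\chi^{3/2}. \tag{4}$$
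In particular, it is finite if and only if $\phi$ is quasisymmetric. For $\phi\in\Phi_L$, we also have $g(\phi)\le CL^{1/4}$. Each finite upper bound is certified by a continuous storage function of $(q,\dot q,w)$ that vanishes exactly at the equilibria.

*Proof:* See Appendices C and D.

### C. Storage functions of the velocity alone

In [1, Definition 6], the storage function depends only on $\dot x$. This excludes many springs covered by Theorem 1. The cause is parametric resonance, which we quantify as follows.

**Lemma 2 (Cost of parametric resonance).** For every $L>0$, there is a smooth $p_L:[0,\infty)\to[L/4,L]$ with the following property. If $\ddot\xi+p_L\xi=f$, $\xi(0)=1$, and $\dot\xi\in\mathcal L_2$, then $\|f\|^2\ge L^{3/2}/4$.

*Proof:* See Appendix E.

**Proposition 1 (Necessity of bounded stiffness).** Let $\phi\in\Phi$ have unbounded derivative. Then there is no $\gamma$ for which (1) has a nonnegative $C^1$ storage function $V(\dot x)$ with supply $\gamma^2\dot w^2-\dot z^2$.

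*Proof:* See Appendix F.

## IV. Limits of Velocity-Based Controller Synthesis

### A. Controller synthesis problem

For $\phi\in\Phi$, consider the four-block generalized plant
$$\ddot q+\phi(q)=u+d,\qquad y=\dot q+n,\qquad w=\operatorname{col}(d,n),\quad z=\operatorname{col}(y,u). \tag{5}$$
Here $d$ is a load, $n$ is measurement noise, and $u$ is the control input. As in [1], the controller may also measure the scheduling variable $p=\phi'(q)$.

An *admissible controller* is a causal map from $(y,p)$ to $u$ for which the loop has a unique solution on every $[0,T]$. We also require it to leave the origin at rest: $u=0$ for as long as $y=0$ and $p=\phi'(0)$. It may be nonlinear, time-varying, and infinite-dimensional.

Our benchmark is the damper $u=-y$, which turns (5) into (1) with input $d-n$. Writing $\tilde d=d-d_*$ and $\tilde n=n-n_*$, equation (2) gives
$$2\dot V_{\rm s}+|z-z_*|^2=-2\dot q^2+4\dot q\tilde d+2\tilde n^2\le2|w-w_*|^2 .$$
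Thus, the damper has US gain at most $\sqrt2$ for every $\phi\in\Phi$.

### B. The differentiation step

Let $\gamma_{\rm v}(\phi)$ be the infimum of the closed-loop velocity gain of (5) over all admissible controllers.

**Theorem 2 (Cost of differentiation).**

1. The damper has velocity gain at most $C\chi^{3/2}$, and at most $CL^{1/4}$ if $\phi\in\Phi_L$.
2. Let $\phi\in\Phi$ satisfy $\phi(q)=q$ for $q\le0$ and $\liminf_{q\to\infty}\phi'(q)\ge L\ge1$. Then $\gamma_{\rm v}(\phi)\ge cL^{1/4}-1$.

Consequently, $\sup_{\phi\in\Phi_L}\gamma_{\rm v}(\phi)\asymp L^{1/4}$ for all sufficiently large $L$.

*Proof:* See Appendix G.

### C. The embedding step

Differentiate (5) and put $\xi=\dot q$. On a region where $\phi'$ ranges over $[1,L]$, the embedding of [1] with $p=\phi'(q)$ is
$$\ddot\xi+p(t)\xi=u+d,\qquad y=\dot\xi+n,\qquad p(t)\in[1,L]. \tag{6}$$
Whenever we discuss (6), the letters $u,d,n,y,w,z$ stand for the differentiated signals. The scheduling signal is an arbitrary continuous function, without a rate bound.

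Consider all well-posed causal controllers $(y,p)\mapsto u$ that give $u=0$ for as long as $y=0$. Let $\gamma_{\rm e}(L)$ be the infimum, over these controllers, of the $\mathcal L_2$-gain of (6) from $w$ to $z$, with zero initial state and worst-case $p$.

**Theorem 3 (Cost of the embedding).** For $L\ge4$,
$$\tfrac18L^{3/4}\le\gamma_{\rm e}(L)\le30L^{3/4}.$$
The lower bound also holds for controllers that know all of $p$ in advance.

*Proof:* See Appendices H and I.

### D. The quadratic storage step

Finally, consider controllers for (6) of the form
$$\dot x_{\rm k}=A_{\rm k}(p)x_{\rm k}+B_{\rm k}(p)y,\qquad u=C_{\rm k}(p)x_{\rm k}+D_{\rm k}(p)y,$$
of any order and with any continuous dependence on $p$. Put $x_{\rm cl}=\operatorname{col}(\xi,\dot\xi,x_{\rm k})$. Let $\gamma_{\rm q}(L)$ be the infimum of all $\gamma$ for which such a controller and a constant $M\succ0$ satisfy
$$2x_{\rm cl}^\top M\dot x_{\rm cl}\le\gamma^2|w|^2-|z|^2 \tag{7}$$
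for all $x_{\rm cl}$, $w$, and $p\in[1,L]$. This is the matrix inequality of [1, Theorem 3] for the closed loop.

**Theorem 4 (Cost of quadratic storage).** For $L\ge4$,
$$\tfrac16L^{7/8}\le\gamma_{\rm q}(L)\le14L^{7/8}.$$
The upper bound is met by a second-order controller with affine $A_{\rm k}$, constant $B_{\rm k}$ and $C_{\rm k}$, and $D_{\rm k}=0$.

*Proof:* See Appendices H and J.

These theorems show how far each refinement of the procedure can go on (5). A higher controller order or a richer scheduling dependence improves $\gamma_{\rm q}$ by at most a constant factor. Dropping the constant quadratic storage function lowers the exponent to $3/4$ and no further. Any method that bounds the velocity gain is limited to the exponent $1/4$ on the worst spring.

**Remark 1.** Theorems 3 and 4 concern the value that the design procedure can certify. They do not give a lower bound on the true US gain of the controller realized from it.

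**Remark 2.** The exponents do not depend on our normalization. A damping term $b\dot q$ in (5) is removed by the substitution $u'=u-by$, $d'=d+bn$. This substitution, changes of units, and constant invertible weights on $w$ and $z$ alter each optimal value by a factor bounded independently of $L$.

## V. Examples

### A. Duffing oscillator

Polynomial springs of a given degree have uniformly bounded crest factors. Indeed, the ratio in (3) is invariant under affine changes of the variable, and all norms on the zero-mean polynomials of bounded degree on $[0,1]$ are equivalent.

After rescaling time and force, the Duffing oscillator of [1] with output $\dot q$ is (1) with $\phi(q)=12.5q+125q^3$. By Theorem 1, it has a finite velocity gain on the whole state space. By Proposition 1, no $C^1$ storage function of $\dot x$ alone can show this.

For synthesis, take $\phi(q)=q+q^3$ and embed on $|q|\le\rho$ with $\rho\ge1$, so that $L=1+3\rho^2$. The results are summarized below.

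| Quantity for the plant (5) | Worst spring in $\Phi_L$ | Duffing spring |
|---|---|---|
| US gain of the damper | at most $\sqrt2$ | at most $\sqrt2$ |
| Optimal velocity gain | order $L^{1/4}$ | bounded |
| Optimal gain on the embedding | order $L^{3/4}$ | order $\rho^{3/2}$ |
| Optimal quadratic certificate | order $L^{7/8}$ | order $\rho^{7/4}$ |

### B. Springs with infinite velocity gain

The spring $\phi(q)=\sinh q$ is analytic, odd, and hardening. It is not quasisymmetric, since $(\sinh 2h-\sinh h)/\sinh h\to\infty$. Hence, (1) has US gain one and infinite velocity gain.

The one-sided Duffing spring $\phi(q)=q+\max(q,0)^3$ satisfies part 2 of Theorem 2 for every $L$. Hence, no admissible controller gives (5) a finite velocity gain, although the damper has US gain at most $\sqrt2$.

## VI. Conclusions

For a mass on a nonlinear spring with velocity output, each of the three steps of velocity-based LPV synthesis loses a power of the stiffness range in the worst case, and we have identified the three powers. In analysis, quasisymmetry marks the exact boundary of what the velocity form can certify. We have not closed the gap between the two powers of $\chi$ in (4), and we have not treated embeddings with rate bounds.

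## Appendix: Proofs

### A. Undamped oscillations

For $I=[\alpha,\beta]$, let $P_I(s)=\int_\alpha^s(\phi_I-\phi)$. This function vanishes at $\alpha$ and $\beta$ and satisfies $P_I''=-\phi'\le-1$. It is the kinetic energy of the undamped oscillation over $I$. Define
$$a=\beta-\alpha,\quad E=\max P_I,\quad G=\int_IP_I,\quad m=E/a,\quad \Delta(I)=\phi(\beta)-\phi(\alpha).$$
Since $\int_I|P_I'|=2E$, we have $\chi=\sup_I\Delta(I)/(2m)$. Concavity and the bound $P_I(s)\ge(s-\alpha)(\beta-s)/2$ on $I$ give
$$P_I(s)\ge m\operatorname{dist}(s,\partial I),\qquad Ea/2\le G\le Ea,\qquad a^2\le8E. \tag{8}$$
On $I$, we also have
$$|P_I'|\le2\chi m,\qquad\text{and}\qquad|P_I'|\le\sqrt{2LE}\ \text{ if }\phi\in\Phi_L. \tag{9}$$
The first bound uses $|P_I'|\le\Delta(I)$. The second follows by integrating $(P_I'^2)'=-2\phi'P_I'$ from the maximizer.

The maximizer splits $I$ into intervals $I_\pm$ of lengths $a_\pm$. By concavity, $a_\pm\Delta(I_\pm)\ge E$. Hence, $\Delta(I)\ge4m$ and $\chi\ge2$. On $I_\pm$, the function $P_I$ minus its chord equals $P_{I_\pm}$, whose maximum is at least $a_\pm\Delta(I_\pm)/(2\chi)\ge E/(2\chi)$. Applying (8) to $I_\pm$ gives $G\ge\frac{Ea}2\big(1+\frac1{2\chi}\big)$, and therefore
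$$2-Ea/G\ge1/(2\chi). \tag{10}$$

### B. Proof of Lemma 1

We have $P_I(s)=\int_I\mathcal G(s,\sigma)\phi'(\sigma)\,d\sigma$, where $\mathcal G$ is the Dirichlet Green's function of $I$. It is at most $\operatorname{dist}(\sigma,\partial I)$, and it equals half this distance when $s$ is the midpoint. Thus,
$$\tfrac12\int_I\operatorname{dist}(\sigma,\partial I)\phi'(\sigma)\,d\sigma\le E\le\int_I\operatorname{dist}(\sigma,\partial I)\phi'(\sigma)\,d\sigma .$$

Let $I'$ be the middle third of $I$. If $\phi$ is quasisymmetric, then $\Delta(I)\le(1+2H)\Delta(I')$ and $E\ge a\Delta(I')/6$. Hence, $\chi\le3(1+2H)$.

Conversely, let $\chi<\infty$, and obtain $I''$ by removing a length $a/(4\chi)$ from each end of $I$. Then
$$\frac{a\Delta(I)}{2\chi}\le E\le\frac{a\Delta(I)}{4\chi}+\frac a2\Delta(I''),$$
so $\Delta(I'')\ge\Delta(I)/(2\chi)$. Repeating this $k$ times, where $(1-\frac1{2\chi})^k\le\frac13$, gives $\Delta(I')\ge(2\chi)^{-k}\Delta(I)$. Each of two adjacent intervals of equal length lies in the concentric triple of the other. Hence, $\phi$ is quasisymmetric with $H=(2\chi)^k$. ∎

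### C. Proof of the upper bounds in Theorem 1

We follow the undamped oscillation that passes through the current state under the current load. Along a solution of (1), put $v=\dot q$, $F=w-\phi(q)$, and
$$P(s)=\tfrac12v^2+\int_q^s(w-\phi(\sigma))\,d\sigma .$$
Then $P(q)=v^2/2$, $P'(q)=F$, and
$$\partial_tP(s)=-v^2+\dot w\,(s-q). \tag{11}$$
The maximum $E$ of $P$ vanishes exactly at equilibria. When $E>0$, the set $I=\{P\ge0\}$ is an interval containing $q$, and $P=P_I$. We use the notation of Appendix A and define
$$\bar q=\frac1G\int_IsP(s)\,ds,\qquad\kappa=\frac{v^2}E\le2,\qquad\nu=\frac{|\dot w|}m .$$

The endpoints of $I$ are simple zeros of $P$, so $E$, $G$, and $\bar q$ are $C^1$ in time while $E>0$. The derivative $\dot E$ is (11) evaluated at the maximizer. Moreover, $\dot G=\int_I\partial_tP$ and $\dot{\bar q}=G^{-1}\int_I(s-\bar q)\partial_tP$. With (8), this yields
$$\Big|\frac{\dot E}E+\kappa\Big|\le\nu,\qquad\Big|\frac{\dot G}G+\kappa\frac{Ea}G\Big|\le\nu,\qquad|\dot{\bar q}|\le a(\kappa+\nu). \tag{12}$$

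*Step 1: A cross term.* Adding a position–velocity product to the energy is a classical device [12]. We center it at $\bar q$ and define $\Theta=(q-\bar q)v/E$. By (8),
$$|\Theta|\le a|v|/E\le\sqrt{8\kappa}\le4 .$$

The probability density $P/G$ is at most $2/a$, so its mean $\bar q$ is at distance at least $a/4$ from both ends of $I$. Jensen's and the Cauchy–Schwarz inequalities give $P(\bar q)\ge G^{-1}\int_IP^2\ge G/a\ge E/2$.

Let $s$ lie halfway between $\bar q$ and an end of $I$, chosen so that $F(s-\bar q)\le0$. Then $P(s)\ge E/4$ and $|s-\bar q|\ge a/8$. The tangent inequality $P(s)\le v^2/2+F(s-q)$ now gives
$$(q-\bar q)F\le v^2/2-E/4-a|F|/8 .$$
Insert this and (12) into
$$E\dot\Theta=v^2-\dot{\bar q}v+(q-\bar q)(F-v)-\Theta\dot E .$$
Using $\sqrt{8\kappa}\le\frac18+16\kappa$, we obtain
$$\dot\Theta\le-\tfrac18\big(1+|F|/m\big)+26\kappa+8\nu. \tag{13}$$

*Step 2: The storage function.* Let $W=E^iG^{-j}e^{\delta\Theta}$, with one of two choices:

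- If $\chi<\infty$, take $(i,j)=(4,2)$, $\delta=1/(26\chi)$, and $\Lambda=\chi$. Then $W\asymp m^2$.
- If $\phi\in\Phi_L$, take $(i,j)=(5/2,1)$, $\delta=1/52$, and $\Lambda=\sqrt L$. Then $W\asymp m\sqrt E$.

In both cases, $i-jEa/G\ge26\delta$, by (10) and (8), respectively. Hence, (12) and (13) give
$$\dot W\le-\frac\delta8\,\frac Wm\,(m+|F|)+7\frac Wm|\dot w| .$$
By (8), $\sqrt E\le\sqrt8\,m$, so $W\le Cm^2$ in both cases. Young's inequality therefore yields
$$\dot W\le-\frac\delta{16}\,\frac Wm\,(m+|F|)+\frac C\delta\dot w^2 .$$

Next, $\dot z=F-v$ and $|v|\le\sqrt{2E}\le4m$. Thus, $|\dot z|\le4(m+|F|)$. By (9), we also have $|\dot z|\le C\Lambda W/m$. Multiplying these two bounds shows that a suitable multiple $V$ of $W$ satisfies
$$\dot V\le-\dot z^2+C\Lambda\delta^{-2}\dot w^2\qquad\text{while }E>0. \tag{14}$$

Set $V=0$ at equilibria. This extension is continuous, because $m\le\Delta(I)/4$ and $I$ shrinks to a point as an equilibrium is approached. We may therefore integrate (14) over each component of $\{t:E>0\}$. At all other times, $V=\dot z=0$. Summing proves the integrated dissipation inequality on every time interval. Hence, $g(\phi)\le C\sqrt\Lambda/\delta$, which is $C\chi^{3/2}$ in the first case and $CL^{1/4}$ in the second. ∎

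### D. Proof of the lower bound in Theorem 1

We sustain an oscillation over an arbitrary interval $I$ with an input whose derivative is small. Write $P=P_I$.

*Step 1: A periodic solution.* Divide $I$ into $N=384$ cells of length $h=a/N$. Let
$$\mathcal K=\{K\in C(I):P/2\le K\le3P/2\}.$$
For $K\in\mathcal K$, define $b_K$ on each cell $J=[s_0,s_0+h]$ by
$$b_K(s)=2\sin^2\!\Big(\frac{\pi(s-s_0)}h\Big)\cdot\frac1h\int_J\sqrt{2K}.$$
Then $b_K\in C^1(I)$, it vanishes at the ends of each cell, and $|b_K'|\le C\sqrt E/a$. Define
$$(\mathcal T_\pm K)(s)=P(s)\pm\int_\alpha^s\big(b_K-\sqrt{2K}\big).$$
The integrand has zero integral over each cell.

Let $M_J=\max_JP$. By (8), $M_J\ge E/N$. By concavity, $P(s)\ge M_J\operatorname{dist}(s,\partial J)/h$ on $J$. Consequently, on $J$,
$$|\mathcal T_\pm K-P|\le2\sqrt{3M_J}\operatorname{dist}(s,\partial J)\le\frac{2\sqrt3\,h}{\sqrt{M_J}}\,P\le\sqrt{\frac{96}N}\,P=\frac P2 .$$
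Thus, $\mathcal T_\pm$ maps the closed convex set $\mathcal K$ continuously into an equi-Lipschitz subset of itself. Schauder's theorem gives fixed points $K_\pm\in C^1(I)$.

Let $q$ move from $\alpha$ to $\beta$ with $\dot q=\sqrt{2K_+(q)}$, and back with $\dot q=-\sqrt{2K_-(q)}$. Both passages take finite time, because $P$ has simple zeros. Since $\ddot q=K_\pm'(q)$, the fixed-point equations show that this periodic motion solves (1) with
$$w=\phi_I\pm b_{K_\pm}(q).$$
This input is $C^1$, including at the turning points, where $w=\phi_I$ and $\dot w=0$.

*Step 2: Its gain.* Using $dt=|dq|/\sqrt{2K_\pm}$ and (8), the integrals over one period satisfy
$$\oint\dot w^2\le CE^{3/2}/a,\qquad\Big|\oint\dot w\dot q\Big|\le CE\le CE^{3/2}/a .$$
Differentiate (1), multiply by $\dot q$, and integrate by parts. This gives
$$\oint\dot z^2=\oint\phi'(q)\dot q^2-\oint\dot w\dot q\ge2\int_I\phi'\sqrt P-CE^{3/2}/a .$$

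The periodic solution can be reached from rest: join it by a $C^3$ path $q$ that vanishes near $t=0$, and define $w$ by (1). Letting the number of periods tend to infinity gives $\oint\dot z^2\le g(\phi)^2\oint\dot w^2$. Since $g(\phi)\ge1$, we conclude that
$$\int_I\phi'\sqrt{P_I}\le Cg(\phi)^2E^{3/2}/a\qquad\text{for every }I. \tag{15}$$

*Step 3: The crest factor.* Let $I_0$ be any interval, with data $a_0,E_0$. Put $I=\{s\in\mathbb R:P_{I_0}(s)+E_0\ge0\}$. Then $P_I=P_{I_0}+E_0$, so $E=2E_0$, $a\ge a_0$, and $P_I\ge E_0$ on $I_0$. Now (15) gives $\Delta(I_0)\le Cg(\phi)^2E_0/a_0$. Hence, $\chi\le Cg(\phi)^2$. ∎

### E. Proof of Lemma 2

We prescribe a decaying solution and read off the coefficient, as in [13]. Put $\omega^2=2L/3$, $\tau=\omega t$, and
$$\theta(\tau)=\tfrac14\int_0^\tau\sin^2s\,ds,\qquad\zeta=e^{-\theta(\tau)}\sin\tau,\qquad p_L=\omega^2\big(1+\tfrac12\sin2\tau-\tfrac1{16}\sin^4\tau\big).$$
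Then $7L/24\le p_L\le L$, and differentiation shows that $\ddot\zeta+p_L\zeta=0$. Both $\zeta$ and $\dot\zeta$ decay exponentially, and
$$\|\zeta\|^2=\omega^{-1}\int_0^\infty4\theta'e^{-2\theta}\,d\tau=2/\omega .$$

We may assume $f\in\mathcal L_2$. The Wronskian $\zeta\dot\xi-\dot\zeta\xi$ starts at $-\omega$ and has the integrable derivative $\zeta f$. It belongs to $\mathcal L_2$, because $\dot\xi\in\mathcal L_2$ and $\xi=O(\sqrt t)$. Its limit is therefore zero. Hence, $\omega=\int_0^\infty\zeta f\le\|\zeta\|\,\|f\|$, which gives $\|f\|^2\ge\omega^3/2\ge L^{3/2}/4$. ∎

### F. Proof of Proposition 1

Suppose that $V$ exists. At the state $(q,\xi)$, the constant input $w=\eta+\xi+\phi(q)$ gives $\dot x=(\xi,\eta)$. Hence,
$$\nabla V(\xi,\eta)\cdot(\eta,-\eta-p\xi)\le-\eta^2$$
for all $\xi,\eta$ and all $p\in\phi'(\mathbb R)$. For large $L$, this range contains $[L/4,L]$.

The solution of $\ddot\xi+\dot\xi+p_L\xi=0$ starting at $(1,0)$ then satisfies $\|\dot\xi\|^2\le V(1,0)$. Lemma 2 with $f=-\dot\xi$ gives $V(1,0)\ge L^{3/2}/4$ for all large $L$, a contradiction. ∎

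### G. Proof of Theorem 2

With the damper, $\|\dot z\|_T=\sqrt2\,\|\ddot q+\dot n\|_T\le(2g(\phi)+\sqrt2)\|\dot w\|_T$. Part 1 follows from Theorem 1.

For part 2, we drive the mass toward the stiff region while the noise hides it from the controller. Let $\psi(t)=t^3(t-1)$. Fix $w_0\in C^1$ with $\dot w_0\in\mathcal L_2$ and $w_0=\operatorname{col}(\ddot\psi+\psi,-\dot\psi)$ on $[0,1]$. Apply $w=Rw_0$, where $R>0$.

On $[0,1]$, the closed-loop solution is $q=R\psi\le0$, $p=1$, and $y=u=0$. In particular, $q(1)=0$, and $v=\dot q$ satisfies $v(1)=R$.

Suppose that the velocity gain is $\gamma<\infty$, and put $J=(1+\gamma)\|\dot w_0\|$. With $f=\dot u+\dot d$, we have
$$\ddot v+\phi'(q)v=f,\qquad\|f\|\le JR,\qquad\|\dot v\|=\|\dot y-\dot n\|\le JR .$$
Assume that $J\le L^{1/4}/4$, and let $\tau=\pi/\sqrt L$. On $[1,1+\tau]$, we then have $v\ge R(1-J\sqrt\tau)\ge R/2$, and hence $q\ge R(t-1)/2$.

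Multiply the equation for $v$ by $\sigma(t)=\sin(\sqrt L(t-1))$ and integrate over this interval. This gives
$$\frac12\int\sigma\phi'(q)\le\frac1R\int(\sigma f+\dot\sigma\dot v)\le J\sqrt{\tau/2}\,(1+\sqrt L)\le\sqrt{\pi/8}\,\sqrt L .$$
As $R\to\infty$, Fatou's lemma shows that the lower limit of the left side is at least $\frac L2\int\sigma=\sqrt L$. This is a contradiction. Hence, $(1+\gamma)\|\dot w_0\|>L^{1/4}/4$, which proves part 2.

The last statement follows by choosing $\phi\in\Phi_L$ with $\phi'=1$ on $(-\infty,0]$ and $\phi'=L$ on $[1,\infty)$. ∎

### H. Controller construction

For (6), write $x=\operatorname{col}(\xi,\eta)$ with $\eta=\dot\xi$, and
$$A=\begin{bmatrix}0&1\\-p&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=\operatorname{diag}(1,1/L).$$
We use a version of the standard two-Riccati construction [14], [15]. Let $\gamma^2\ge2$. Suppose that a constant $X\succ0$ and a $C^1$ function $Z(t)$ satisfy $S:=\gamma^2Z-X\succ0$ and
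$$A^\top X+XA-\tfrac12XBB^\top X+2BB^\top\preceq0, \tag{16}$$
$$\dot Z+A^\top Z+ZA+ZBB^\top Z-BB^\top\preceq0. \tag{17}$$
Define the controller by $\hat x(0)=0$, $u=-B^\top X\hat x$, and
$$S\dot{\hat x}=\big(A^\top X+\gamma^2ZA-(\gamma^2-1)ZBB^\top X\big)\hat x+\gamma^2B(y-B^\top\hat x). \tag{18}$$

Put $e=x-\hat x$ and $V=x^\top Xx+e^\top Se$. Then
$$\dot V=2(X\hat x+\gamma^2Ze)^\top(A\hat x+Ae+Bu+Bd)-2e^\top S\dot{\hat x}+\gamma^2e^\top\dot Ze .$$
In $\dot V+|z|^2-\gamma^2|w|^2$, substitute $n=y-B^\top\hat x-B^\top e$ and maximize over $d$. The terms quadratic in $e$ are nonpositive by (17). The terms linear in $e$ cancel by (18). What remains is
$$\hat x^\top\big(A^\top X+XA-(1-\gamma^{-2})XBB^\top X\big)\hat x+y^2-\gamma^2(y-B^\top\hat x)^2 .$$
This is nonpositive by (16), since $y^2\le2(y-B^\top\hat x)^2+2(B^\top\hat x)^2$. Hence, $\dot V\le\gamma^2|w|^2-|z|^2$.

To satisfy (16), put $r=\sqrt L\,\xi$ and $s=\eta+r$, and define $x^\top Xx=8\sqrt L\,(r^2+s^2)$. The quadratic form of the left side of (16) is
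$$16L\big(s^2-r^2-\tfrac pLrs\big)-32Ls^2+2(s-r)^2\le(4-8L)(r^2+s^2)\le0 .$$
This choice also satisfies
$$X\preceq24L^{3/2}D. \tag{19}$$

### I. Proof of Theorem 3

*Lower bound.* Choose a continuous $p$ with values in $[1,L]$ that equals $1$ on $[0,1-L^{-2}]$ and equals $p_L(t-1)$ for $t\ge1$. Then $\|p\|_1\le\sqrt2$, where the norm is the $\mathcal L_2$ norm on $[0,1]$.

Apply $d=2+pt^2$ and $n=-2t$ on $[0,1]$, and $w=0$ afterwards. This input has $\|w\|^2\le(2+\sqrt2)^2+4/3<16$. On $[0,1]$, the solution is $\xi=t^2$ with $y=u=0$, so $\xi(1)=1$.

For $t>1$, we have $y=\dot\xi$, which lies in $\mathcal L_2$ if the gain is finite. Lemma 2 gives $\|u\|^2\ge L^{3/2}/4$. The gain is therefore at least $L^{3/4}/8$. The argument is unchanged if $p$ is known in advance.

*Upper bound.* Let $Z$ solve (17) with equality and $Z(0)=I$, the identity matrix. It depends causally on $p$. Both $Z$ and $Z^{-1}$ satisfy Riccati equations with negative semidefinite quadratic terms, so neither blows up. Hence, $Z$ exists and is positive definite for all time. Extend the solution to $t<0$ by $p=1$ and $Z=I$.

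Fix $t\ge0$ and any value of $x(t)$. Solve $\dot x=Ax+Bf$ backward in time with $f=B^\top Zx$. Along this solution, the derivative of $x^\top Zx$ is $f^2+\dot\xi^2$. Thus,
$$x(t)^\top Z(t)x(t)\ge J^2:=\int_{t-1}^t(f^2+\dot\xi^2).$$

Multiply $\ddot\xi+p\xi=f$ by $\sigma(s)=\sin\pi(s-t+1)$ and integrate over $[t-1,t]$. This gives $|\int\sigma p\xi|\le J\sqrt{(1+\pi^2)/2}$. Either $\xi$ has a zero on this interval or it has constant sign. Since $p\ge1$, we get $\min|\xi|\le4J$ in both cases. As $\xi$ varies by at most $J$, it follows that $|\xi|\le5J$. Furthermore,
$$\dot\xi(t)^2\le J^2+2\int_{t-1}^t|\dot\xi|\,(|f|+L|\xi|)\le12LJ^2 .$$
Hence, $Z(t)\succeq D/37$. By (19), $\gamma=30L^{3/4}$ gives $\gamma^2Z\succ X$, and Appendix H applies. ∎

### J. Proof of Theorem 4

For a constant $Z=\begin{bmatrix}Z_1&Z_2\\Z_2&Z_3\end{bmatrix}$, we have
$$2x^\top ZAx=2(Z_1-pZ_3)\xi\eta+2Z_2\eta^2-2pZ_2\xi^2. \tag{20}$$

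*Lower bound.* Suppose that (7) holds, and let $\gamma^2Z\succ0$ be the upper left $2\times2$ block of $M$. Take $x_{\rm k}=0$, $d=0$, and $n=-\eta$. Then $y$, $u$, and $\dot x_{\rm k}$ vanish, so (7) says that (20) is at most $\eta^2$. This implies $Z_2\ge0$ and
$$(Z_1-pZ_3)^2\le2pZ_2\qquad\text{for all }p\in[1,L].$$

Put $r=\sqrt{2Z_2}$. The cases $p=1$ and $p=L$ give $(L-1)Z_3\le(1+\sqrt L)r$. Since $L\ge4$, it follows that $Z_3\le2r/\sqrt L$ and $Z_1\le Z_3+r\le2r$. Positive definiteness gives
$$r^4/4=Z_2^2<Z_1Z_3\le4r^2/\sqrt L .$$
Hence, $r<4L^{-1/4}$ and $Z_1<8L^{-1/4}$.

Now start from $x=\operatorname{col}(1,0)$ and $x_{\rm k}=0$, with $w=0$ and $p=p_L$. By (7), $\|\dot\xi\|^2+\|u\|^2\le\gamma^2Z_1$. Lemma 2 gives $L^{3/2}/4\le8\gamma^2L^{-1/4}$. Therefore, $\gamma\ge L^{7/8}/\sqrt{32}\ge L^{7/8}/6$.

*Upper bound.* Take
$$Z_1=\tfrac14L^{-1/4},\qquad Z_2=\tfrac18L^{-1/2},\qquad Z_3=\tfrac14L^{-3/4}.$$
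For $p\in[1,L]$, we have $(Z_1-pZ_3)^2\le\max(Z_1^2,p^2Z_3^2)\le pZ_2/2$. The first term in (20) is therefore at most $pZ_2\xi^2+\eta^2/2$. The quadratic form of the left side of (17) is then at most
$$(2Z_2^2-pZ_2)\xi^2+\big(\tfrac12+2Z_2+2Z_3^2-1\big)\eta^2\le0 .$$

Since $Z_1Z_3=4Z_2^2$, we have $Z\succeq\frac12\operatorname{diag}(Z_1,Z_3)\succeq\frac18L^{-1/4}D$. By (19), $\gamma=14L^{7/8}$ gives $\gamma^2Z\succ X$. The function $V$ of Appendix H is then a constant positive definite quadratic form that satisfies (7), and the controller (18) has the stated structure. ∎
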